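\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\G}{\mathscr{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Sh}{\mathsf{T}}

\title{A Sharp Gevrey Threshold for Classical Solutions of Stochastic Hamilton-Jacobi-Bellman Equations in the Wasserstein Space}
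\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the value function of a mean field control problem in dimension $d$ with random costs is a classical solution of its stochastic Hamilton-Jacobi-Bellman equation. For drift control with quadratic control cost and constant diffusion coefficients, this is the case for all small periodic costs of Gevrey order $s$ in the measure if and only if $s<1+1/d$. Above the threshold, and for a generic small translation invariant running cost, the value function is still Gevrey regular, but its martingale integrand is unbounded on every ball of the Wasserstein space, for almost every time and scenario. For arbitrary bounded Lipschitz coefficients, a generic perturbation of the running cost, of Gevrey order $s>1+1/d$, also rules out classical regularity. The proofs rest on an absolutely convergent expansion of Gevrey functions of a measure, and on a family of polynomials which obstructs such an expansion from the threshold on.
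\end{abstract}

\section{Introduction}

Mean field games and mean field type control describe large symmetric populations through the law of one representative agent. The subject goes back to Lasry and Lions \cite{LL} and Huang, Malham\'e and Caines \cite{HMC}; see Carmona and Delarue \cite{CD} for a systematic account. In the dynamic programming approach, the law becomes the state variable. If the coefficients are random, the value function is a random field, and the Bellman equation becomes a backward stochastic PDE on the Wasserstein space. Cheung, Qiu and Badescu \cite{CQB} proposed a viscosity theory for this equation with bounded Lipschitz coefficients. We ask how much smoothness of the coefficients is needed to improve ``viscosity solution'' to ``classical solution''.

Specifically, the state follows
\begin{align}\label{state}
dX_r=b_r(X_r,\rho_r,\alpha_r)dr+\sigma_r(X_r,\rho_r,\alpha_r)dW_r+\sigma^0_r(X_r,\rho_r,\alpha_r)dW^0_r,\quad r\in[t,T],\qquad X_t=\xi,
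\end{align}
where $\rho_r$ is the conditional law of $X_r$ given the common noise $W^0$, and the control $\alpha$ takes values in a compact set $A$. Writing $\E_t$ for the conditional expectation given $W^0$ up to time $t$, the cost functional and the value function are
\begin{align}\label{value}
J(t,\xi,\alpha)=\E_t\Big[\int_t^Tf_r(X_r,\rho_r,\alpha_r)dr+g(X_T,\rho_T)\Big],\qquad v(t,\mu)=\essinf_{\alpha\in\mathcal A_t}J(t,\xi,\alpha),\quad \Law(\xi)=\mu .
\end{align}
All coefficients may depend on the path $\omega^0$ of $W^0$. Our model case is
\begin{align}\label{model}
A=\{a\in\R^d:|a|\le1\},\quad b=a,\quad \sigma,\sigma^0\text{ constant},\quad f=\tfrac12|a|^2+h_t(\omega^0,\mu),\quad g=g(\omega^0,\mu).
\end{align}
The Stochastic Hamilton-Jacobi-Bellman (SHJB) equation of \cite{CQB} is posed for random fields of the form
\begin{align}\label{ito}
du(t,\mu)=\Game_tu(t,\mu)\,dt+\Game_wu(t,\mu)\cdot dW^0_t,
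\end{align}
and in the model case it reads
\begin{align}\label{SHJB}
\begin{cases}
-\Game_tu=h_t(\mu)+\mu\Big(\inf\limits_{a\in A}\big\{\tfrac12|a|^2+a\cdot\partial_\mu u\big\}\Big)+\tfrac12\mu\Big(\tr\big\{(\sigma\sigma^\intercal+\sigma^0\sigma^{0;\intercal})\partial_x\partial_\mu u\big\}\Big)\\[1mm]
\qquad\qquad+\tfrac12\mu\otimes\mu\Big(\tr\big\{\sigma^0\sigma^{0;\intercal}\partial^2_\mu u\big\}\Big)+\mu\Big(\tr\big\{\sigma^{0;\intercal}\partial_\mu\Game_wu\big\}\Big),\\[1mm]
u(T,\mu)=g(\mu).
\end{cases}
\end{align}
The class $\mathcal K^{1,2}(\PP)$ of smooth fields in \cite{CQB} requires $\Game_tu$ and $\Game_wu$ to be square integrable processes with values in the continuous functions of $\mu$. Pathwise regularity in $\mu$ of these two fields is also assumed in the It\^o-Wentzell formulas of dos Reis and Platonov \cite{dRP} and Fadle, Talbi and Touzi \cite{FTT}.

When the coefficients are deterministic, finitely many derivatives of the data give classical solutions of equations on the Wasserstein space, for linear problems, on short horizons, or under monotonicity. We refer to Buckdahn, Li, Peng and Rainer \cite{BLPR}, Chassagneux, Crisan and Delarue \cite{CCD}, and Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL}. For viscosity solutions, see Pham and Wei \cite{PW} and, more recently, Bayraktar, Ekren, He and Zhang \cite{BEHZ}.

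For random coefficients and a finite dimensional state, the equation is due to Peng \cite{Peng}, and its viscosity theory was developed by Qiu \cite{Qiu18,Qiu26}. Here, too, finitely many derivatives suffice for linear problems: the martingale representation theorem applies in Sobolev spaces, which embed into spaces of smooth functions. See Du, Tang and Zhang \cite{DTZ} for the Sobolev theory, and Tang and Wei \cite{TW} and Li, Tang and Ye \cite{LTY} for Schauder estimates. When the coefficients are random and the state is a measure, Pham \cite{Pham} solved the linear quadratic case explicitly. We are not aware of earlier work identifying the regularity needed for general costs.

We show that once randomness and measure dependence are combined, bounded derivatives of all orders are no longer enough. The right scale is that of Gevrey classes. Roughly, a function of a measure on the torus has Gevrey order $s$ if its $k$-th derivatives with respect to the positions of the particles are $O(R^k(k!)^s)$, uniformly in the number of particles (Definition \ref{def:gevrey}). Our results are as follows, where ``generic'' refers to a dense $G_\delta$ set.
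\begin{enumerate}[(i)]
\item If $1\le s<1+1/d$, the value function of \eqref{model} is a classical solution of \eqref{SHJB} for all small periodic $h,g$ of order $s$, however rough their dependence on $\omega^0$ (Theorem \ref{thm:exist}).
\item If $s>1+1/d$, $g=0$, and $h$ is a generic small, periodic, translation invariant cost of order $s$, then $v(t,\cdot)$ is still of order $s$. However, for almost every $(t,\omega^0)$, $\Game_wv(t,\cdot)$ is unbounded on every ball of $\PP$ (Theorem \ref{thm:unbounded}).
\item Let $s>1+1/d$, and take any problem \eqref{state}-\eqref{value} with bounded Lipschitz coefficients. After a generic perturbation of $f$ of order $s$, the value function has no representation \eqref{ito} in which $\sup_\mu(|\Game_tv|+|\Game_wv|^2)$ is integrable in time, even locally in $(t,\mu)$ (Theorem \ref{thm:general}).
\end{enumerate}
At $s=1+1/d$, the conclusions of (ii) and (iii) hold on any prescribed ball once $R$ is large. The costs in (ii) and the perturbations in (iii) are Lipschitz in time and H\"older continuous in $\omega^0$, with any prescribed exponent below one. In (ii) the value function has no singularities, both noises may be nondegenerate, and everything is defined on the compact space of probability measures on the torus. Thus the failure is not caused by shocks, degeneracy or lack of local compactness.

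The first difficulty is to replace the Sobolev embedding. We prove that for $s<1+1/d$ a Gevrey function of a measure is determined, up to an error of order $e^{-n}$, by $e^{o(n)}$ linear measurements. This gives an absolutely convergent expansion along a fixed sequence of functions, to which the martingale representation theorem applies term by term. The closest earlier work is that of Bachmayr, Dusson, Ortner and Thomas \cite{BDOT}. They bound the dimension of the symmetric polynomials of degree $n$ in any number of points of $\R^d$ by $\exp(Cn^{d/(d+1)})$, and deduce approximation rates for functions that are assumed to have exponentially accurate polynomial approximations. We use the same kind of count, but locally, since the Taylor series of a Gevrey function may diverge.

The second difficulty is the matching lower bound. We construct polynomial functions of the measure, in the sense of Chow and Gangbo \cite{CG}, whose number exceeds any prescribed power of their inverse height, and we reveal their random coefficients one after another. Letting different coordinates fluctuate at different times is a familiar device in Banach space valued stochastic integration (see \cite{NVW}). The dichotomy also echoes the fact that spaces of holomorphic functions of infinitely many variables can be nuclear, unlike spaces of smooth functions (Boland \cite{Boland}, Meise \cite{Meise}). From \cite{CQB} we use only the formulation of the problem.

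The rest of the paper is arranged in two sections and an appendix. Section 2 introduces the Gevrey spaces and the assumptions, and proves that the value function of the model problem inherits the Gevrey order of small data. Section 3 proves the positive result below the threshold and then the negative results. The Appendix contains the classical facts that we use and two calculus lemmas.

\section{Gevrey Regularity of the McKean-Vlasov Control Problem}

\subsection{Setup of the Probability Space}
Let $(\Omega,\mathbb P)=(\Omega^0\times\Omega^1,\mathbb P^0\otimes\mathbb P^1)$. Here $(\Omega^0,\mathbb P^0)$ is the canonical space of the $m$-dimensional Brownian motion $W^0$ on $[0,T]$, with completed filtration $(\mathcal F^0_t)$. The space $\Omega^1$ carries an $m$-dimensional Brownian motion $W$ and an independent atomless $\sigma$-algebra $\mathcal G$. We write $\E^1$ for the expectation under $\mathbb P^1$, so that $\rho_r=\Law(X_r(\omega^0,\cdot))$.

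Let $(\mathcal F_t)$ be the completed filtration generated by $\mathcal G$, $W^0$ and $W$, and let $\mathcal A$ be the set of $A$-valued progressive processes. The subset $\mathcal A_t$ consists of those that use only $\mathcal G$, $W^0$ and the increments of $W$ after $t$. In the definition of $v(t,\mu)$, the variable $\xi$ is $\mathcal G$-measurable. Our arguments apply to any such choice of $\xi$.

\subsection{Function Spaces and Notations}
For a Banach space $E$, let $\mathcal S^\infty(E)$ be the space of bounded continuous $(\mathcal F^0_t)$-adapted $E$-valued processes, and $\mathcal L^p(E)$ the space of predictable processes in $L^p(dt\otimes\mathbb P^0;E)$. We omit $E$ when it is Euclidean. The symbol $C_b$ stands for the bounded continuous functions of $\mu$, $(\mu,x)$ or $(\mu,x,x')$. We write $\nu(\varphi)=\int\varphi\,d\nu$, and $\Sh_z\nu$ for the translate of $\nu$ by $z\in\R^d$. A term $O(\cdot)$ is bounded almost surely, with a deterministic constant.

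Let $\mathbb T^d=\R^d/\mathbb Z^d$. For $\Lambda\ge1$, let $\M_\Lambda$ be the set of finitely supported signed measures on $\mathbb T^d$ with mass one and total variation at most $\Lambda$. Set
\[
\|\nu-\nu'\|_*=\sup\{(\nu-\nu')(\varphi):\varphi\text{ is $1$-Lipschitz on }\mathbb T^d\}.
\]
A vector $w\in\R^N$, of any length $N$, is \emph{$\Lambda$-admissible} if $\sum_iw_i=1$ and $\sum_i|w_i|\le\Lambda$. For such $w$ and $F:\M_\Lambda\to E$, put
\[
F_w(x)=F\Big(\sum_{i=1}^Nw_i\delta_{x_i}\Big),\qquad x\in(\R^d)^N .
\]
We equip $(\R^d)^N$ with the norm $|x|_\infty=\max_i|x_i|$, and measure derivatives as multilinear maps for this norm.

\begin{definition}\label{def:gevrey}
(Gevrey Spaces). Let $s\ge1$, $R\ge1$ and $\Lambda>1$. The Banach space $\G^s_{R,\Lambda}(E)$ consists of the maps $F:\M_\Lambda\to E$ such that $F_w$ is smooth for every $\Lambda$-admissible $w$, and
\[
\|F\|_{s,R,\Lambda}:=\sup_{w}\,\sup_{x}\,\sup_{k\ge0}\frac{\|D^kF_w(x)\|}{R^k(k!)^s}<\infty .
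\]
We write $\G^s_{R,\Lambda}$ when $E=\R$.
\end{definition}

For nonnegative weights, this is the Gevrey condition on the Lions lift of $F$ in bounded directions. Allowing $\Lambda>1$ asks that the regularity persist slightly beyond the boundary of the set of probability measures. Examples are
\[
\Phi\big(\nu(\varphi_1),\dots,\nu(\varphi_k)\big),\qquad \int_{\mathbb T^d}\Phi(\varphi*\nu(y))\,dy,\qquad \int\varphi\,d\nu^{\otimes k},
\]
where $\Phi$ and the periodic functions $\varphi,\varphi_l$ have Gevrey order $s$, and $R$ is large. The following lemma is proved in Appendix \ref{app:calculus}.

\begin{lemma}\label{lem:calculus}
Let $\|F\|_{s,R,\Lambda}\le1$, $1\le\Lambda'<\Lambda$ and $c=(\Lambda-\Lambda')/2$. For $\nu\in\M_{\Lambda'}$ and $z\in\R^d$, set
\[
\partial_\mu F(\nu)(z):=c^{-1}\nabla_yF(\nu+c\delta_y-c\delta_z)\big|_{y=z}.
\]
The following hold with constants independent of $F$, $E$ and the $\Lambda'$-admissible vector $w$.
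\begin{enumerate}[(1)]
\item We have $\nabla_{x_i}F_w(x)=w_i\,\partial_\mu F(\sum_jw_j\delta_{x_j})(x_i)$. The $k$-th derivative of $(x,z)\mapsto\partial_\mu F(\sum_jw_j\delta_{x_j})(z)$ is bounded by $C(2^sR)^k(k!)^s$.
\item The maps $F$ and $\partial_\mu F$ are Lipschitz for $\|\cdot\|_*$ on $\M_{\Lambda'}$. They therefore extend to all signed measures with mass one and total variation at most $\Lambda'$. Regarded as a function on $\PP$ by projection onto $\mathbb T^d$, $F$ has Lions derivatives of all orders, each bounded and Lipschitz. The first one is $\partial_\mu F$.
\item For $\R^d$-valued random variables $X^1,\dots,X^N$, the maps
\[
Y\mapsto F\Big(\sum_iw_i\Law(X^i+Y^i)\Big),\qquad (Y,z)\mapsto\partial_\mu F\Big(\sum_iw_i\Law(X^i+Y^i)\Big)(z)
\]
are smooth on $(L^\infty)^N$ and $(L^\infty)^N\times\R^d$. Their $k$-th derivatives are bounded by $C(2^sR)^k(k!)^s$.
\end{enumerate}
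\end{lemma}

\subsection{Assumptions}
The first assumption is the standing hypothesis of \cite{CQB}.

\begin{assumption}[$\mathcal A$1]
The coefficients $b,\sigma,\sigma^0,f$ are $(\mathcal F^0_t)$-predictable and continuous in the control, and $g$ is $\mathcal F^0_T$-measurable. All of them are bounded by a constant $K$, and are $K$-Lipschitz in $(x,\mu)$ for the Euclidean and $2$-Wasserstein distances.
\end{assumption}

\begin{assumption}[$\mathcal M_\varepsilon$]
The coefficients are given by \eqref{model}, with arbitrary matrices $\sigma,\sigma^0\in\R^{d\times m}$. For each $\nu\in\M_\Lambda$, the process $h(\nu)$ is predictable and $g(\nu)$ is $\mathcal F^0_T$-measurable. For all $(t,\omega^0)$,
\[
\|h_t(\omega^0,\cdot)\|_{s,R,\Lambda}\le\varepsilon,\qquad \|g(\omega^0,\cdot)\|_{s,R,\Lambda}\le\varepsilon .
\]
\end{assumption}
\noindent By Lemma \ref{lem:calculus}, ($\mathcal M_\varepsilon$) implies ($\mathcal A$1).

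\subsection{Regularity of the Value Function}
The next result holds for every Gevrey order. Write $\mathsf LF(\nu)=\frac12\nu(\tr\{\sigma\sigma^\intercal\partial_x\partial_\mu F(\nu)\})$.

\begin{theorem}\label{thm:regular}
Let $s\ge1$, $R\ge1$ and $\Lambda>1$. There are $\varepsilon_0>0$, $R_1\ge1$ and $\Lambda_1>1$, depending only on $d,T,s,R,\Lambda$, such that the following hold under ($\mathcal M_{\varepsilon_0}$) with $\sigma^0=0$.
\begin{enumerate}[(1)]
\item For each $t$, $v(t,\cdot)$ has a version that extends to an element of the unit ball of $\G^s_{R_1,\Lambda_1}$ for every $\omega^0$, and $|\partial_\mu v|\le1$ on $\PP$. Moreover, $\nu\mapsto v(\cdot,\nu)$ belongs to the unit ball of $\G^s_{R_1,\Lambda_1}(\mathcal L^\infty)$.
\item For $\xi\in L^2(\mathcal F_t)$, we have $\essinf_{\alpha\in\mathcal A}J(t,\xi,\alpha)=v(t,\Law(\xi(\omega^0,\cdot)))$. If $\xi$ is $\mathcal F^0_t\vee\mathcal G$-measurable, $\mathcal A$ may be replaced by $\mathcal A_t$.
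\item For $(t,\mu)\in[0,T]\times\PP$,
\begin{align}\label{bsde}
v(t,\mu)=\E_t\Big[g(\mu)+\int_t^TH_r(\mu)dr\Big],\qquad H_r(\nu):=h_r(\nu)+\mathsf Lv(r,\nu)-\tfrac12\nu\big(|\partial_\mu v(r,\nu)|^2\big).
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} (The optimality system with signed weights). Fix $\Lambda_1\in(1,\Lambda)$, a time $t$ and a $\Lambda_1$-admissible $w\in\R^N$. Let $\mathbb B$ be the space of bounded $(\mathcal F_r)$-progressive $(\R^d)^N$-valued processes, with the essential supremum norm. For $x\in(\R^d)^N$, $\alpha\in\mathbb B$ and $r\ge t$, put
\begin{align*}
X^i_r&=x_i+\int_t^r\alpha^i_{r'}dr'+\sigma(W_r-W_t),\qquad \nu_r=\sum_iw_i\Law(X^i_r(\omega^0,\cdot)),\\
\Phi^i_r(x,\alpha)&=-\E\Big[\partial_\mu g(\nu_T)(X^i_T)+\int_r^T\partial_\mu h_{r'}(\nu_{r'})(X^i_{r'})dr'\,\Big|\,\mathcal F_r\Big],\\
\Psi(x,\alpha)&=\E_t\Big[\int_t^T\Big(\tfrac12\sum_iw_i|\Phi^i_r(x,\alpha)|^2+h_r(\nu_r)\Big)dr+g(\nu_T)\Big],
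\end{align*}
and set $\Phi_r=0$ for $r<t$. The map $(x,\alpha)\mapsto X$ is affine, with linear part of norm at most $1+T$, and conditional expectations are contractions of $L^\infty$. By Lemma \ref{lem:calculus}(3) and the Leibniz rule, $\Phi$ and $\Psi$ are smooth maps into $\mathbb B$ and $L^\infty(\mathcal F^0_t)$. Their $k$-th derivatives are bounded by $C\varepsilon_0\bar R^k(k!)^s$, where $C$ and $\bar R\ge1$ do not depend on $t$, $w$ or $\varepsilon_0\le1$.

For small $\varepsilon_0$, Lemma \ref{lem:implicit} gives a unique solution $\alpha(x)$ of $\alpha=\Phi(x,\alpha)$, and $\|\alpha(x)\|_{\mathbb B}\le1$. By Picard iteration, this solution uses only $W^0$ and the increments of $W$ after $t$. Define
\[
V\Big(t,\sum_iw_i\delta_{x_i}\Big):=\Psi(x,\alpha(x)).
\]
This does not depend on how the measure is represented. Indeed, given the flow $(\nu_r)$, each $\alpha^i$ is the fixed point of a contraction determined by $x_i$ modulo $\mathbb Z^d$. Hence particles at the same site can be merged, and particles of weight zero can be removed.

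Lemma \ref{lem:implicit} shows that $V(t,\cdot)$ has norm at most $C\varepsilon_0$ in $\G^s_{R_1,\Lambda_1}(L^\infty(\mathcal F^0_t))$, with $R_1=4e\bar R$. Composing with a lifting (Appendix \ref{app:facts}) gives a version with this bound for every $\omega^0$. We decrease $\varepsilon_0$ so that the norm is at most one and $|\partial_\mu V|\le1$ on $\PP$.

By Lemma \ref{lem:calculus}(2), for small $\varepsilon_0$ the map $\Phi(x,\cdot)$ is also a contraction for $\max_i\|\alpha^i\|_{L^2(dr\otimes\mathbb P)}$, uniformly in $t$. For fixed $(x,\alpha)$, it is continuous in $t$ for this norm. Thus the fixed point, and then $V(t,\nu)$, are $L^2$-continuous in $t$. So $V(\cdot,\nu)$ has a predictable version. Since all the derivative bounds are uniform in $t$, $V$ has the properties listed in (1).

\textbf{Step 2.} (Identification). First let $\xi\in L^2(\mathcal F_t)$ depend only on $\omega^1$ and take finitely many values $x_i$, with probabilities $w_i$. The control $\hat\alpha=\sum_i1_{\{\xi=x_i\}}\alpha^i(x)$ produces the flow $\rho_r=\nu_r$, and its cost is $V(t,\Law(\xi))$. It satisfies
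\[
\hat\alpha_r=-\E\Big[\partial_\mu g(\rho_T)(X_T)+\int_r^T\partial_\mu h_{r'}(\rho_{r'})(X_{r'})dr'\,\Big|\,\mathcal F_r\Big].
\]
This identity cancels the first order terms in the expansion of $J$ around $\hat\alpha$. The lifts of $h_r$ and $g$ to $L^2$ have $C\varepsilon_0$-Lipschitz gradients. Therefore, for small $\varepsilon_0$ and every $\alpha\in\mathcal A$,
\[
J(t,\xi,\alpha)-J(t,\xi,\hat\alpha)\ge\big(\tfrac12-C\varepsilon_0\big)\E_t\int_t^T|\alpha_r-\hat\alpha_r|^2dr\ge0 .
\]
This proves the identity in (2) for such $\xi$, with $V$ in place of $v$. It extends to variables obtained by pasting finitely many such $\xi$ over an $\mathcal F^0_t$-measurable partition. These are dense in $L^2(\mathcal F_t)$, and both sides are Lipschitz in $\xi$, so the identity holds in general. If $\xi$ is $\mathcal F^0_t\vee\mathcal G$-measurable, its approximations can be chosen so too, and their optimal controls lie in $\mathcal A_t$. In particular $v=V$, and (1) and (2) are proved.

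\textbf{Step 3.} (The equation). Let $F$ be bounded in $\G^s_{R_1,\Lambda_1}$ and let $\delta\le1$. On $\Omega^1$, let $\xi$ have law $\mu$, let $G$ be an independent centered Gaussian vector with covariance $\delta\sigma\sigma^\intercal$, and let $|Y|\le\delta$. Then
\begin{align}\label{taylor}
F(\Law(\xi+G+Y))=F(\mu)+\delta\,\mathsf LF(\mu)+\E^1[\partial_\mu F(\mu)(\xi)\cdot Y]+O(\delta^{3/2}).
\end{align}
To see this, differentiate along the segment from $\xi$ to $\xi+G$, integrating by parts in $G$, and then along the segment from $\xi+G$ to $\xi+G+Y$. The errors are controlled by the Lipschitz constants of $\partial_x\partial_\mu F$ and $\partial_\mu F$.

Let $t'=t+\delta\le T$. Apply (2) at $t$ and at $t'$. The costs $J(t',X_{t'},\cdot)$ are directed downwards, since controls can be pasted over $\mathcal F^0_{t'}$. We obtain
\[
v(t,\mu)=\essinf_{\alpha\in\mathcal A}\E_t\Big[\int_t^{t'}\big(\tfrac12|\alpha_r|^2+h_r(\rho_r)\big)dr+v(t',\rho_{t'})\Big].
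\]
Using \eqref{taylor} for each $\omega^0$ gives
\begin{align}\label{onestep}
v(t,\mu)-\E_tv(t',\mu)=\essinf_{\alpha\in\mathcal A}\E_t\int_t^{t'}\Big(\tfrac12|\alpha_r|^2+\alpha_r\cdot\partial_\mu v(t',\mu)(\xi)+\mathsf Lv(t',\mu)+h_r(\mu)\Big)dr+O(\delta^{3/2}).
\end{align}
In particular, the left side is $O(\delta)$. Hence, for $r\in[t,t']$, the function $F=v(r,\cdot)-\E_rv(t',\cdot)$ is $O(\delta)$ on $\PP$ and is bounded in $\G^s_{R_1,\Lambda_1}(L^\infty)$. Apply \eqref{taylor} to its lifted version, with $\delta^{2/3}$ in place of $\delta$. Taking first $Y=0$, and then $Y$ of length $\delta^{2/3}$ parallel to $\partial_\mu F(\mu)(\xi)$, yields
\[
|\mathsf LF(\mu)|+\mu(|\partial_\mu F(\mu)|)=O(\delta^{1/3}).
\]
By conditioning on $\mathcal F_r$, we may therefore replace $v(t',\cdot)$ by $v(r,\cdot)$ in the integrand of \eqref{onestep}, at a cost of $O(\delta^{4/3})$. The infimum is then attained at $\alpha_r=-\partial_\mu v(r,\mu)(\xi)\in A$, so that
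\[
v(t,\mu)-\E_tv(t',\mu)=\E_t\int_t^{t'}H_r(\mu)dr+O(\delta^{4/3}).
\]
Summing over partitions of $[t,T]$ with vanishing mesh proves (3).
\end{proof}

\section{The Threshold for Classical Solutions}

\subsection{Definition of Classical Solution}
\begin{definition}\label{def:classical}
(Classical solution). A random field $u$ is a classical solution of \eqref{SHJB} if \eqref{ito} and \eqref{SHJB} hold for every $\mu\in\PP$, and
\[
u,\ \partial_\mu u,\ \partial_x\partial_\mu u,\ \partial^2_\mu u\in\mathcal S^\infty(C_b),\qquad \Game_tu,\ \Game_wu,\ \partial_\mu\Game_wu\in\mathcal L^2(C_b).
\]
\end{definition}

\begin{remark}
The class $\mathcal K^{1,2}(\PP)$ of \cite{CQB} asks for $\partial_\mu\Game_wu\in\mathcal S^\infty$. This cannot be expected for costs that are only measurable in $\omega^0$, because a bounded martingale need not have a bounded integrand. The negative results below exclude both classes.
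\end{remark}

By \eqref{bsde}, when $\sigma^0=0$ the integrand $\Game_wv(\cdot,\mu)\in\mathcal L^2$ exists for each fixed $\mu$. The question is whether these processes can be assembled into a regular function of $\mu$.

\subsection{Existence below the Threshold}
The following expansion takes the place of the Sobolev embedding.

\begin{theorem}\label{thm:expansion}
Let $1\le s<1+1/d$, $R\ge1$, $1<\Lambda'<\Lambda$ and $R'=2^seR$. There are unit vectors $e_j\in\G^s_{R',\Lambda'}$ and linear functionals $\lambda_j$ on $\G^s_{R,\Lambda}$ with $\sum_j\|\lambda_j\|<\infty$, each a finite linear combination of values $\partial^\beta F_w(x)$, with the following property. For every Banach space $E$ and every $F\in\G^s_{R,\Lambda}(E)$,
\[
F=\sum_j\lambda_j(F)\,e_j\ \text{ on }\M_{\Lambda'},\qquad \|\lambda_j(F)\|_E\le\|\lambda_j\|\,\|F\|_{s,R,\Lambda}.
\]
\end{theorem}

\begin{proof}
It suffices to treat $E=\R$, since the general case follows by composing $F$ with elements of $E^*$. Fix $\Lambda''\in(\Lambda',\Lambda)$. For $n\ge1$, let
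\[
q=\big\lceil e\sqrt d\,R\,n^{s-1}\big\rceil,\qquad \Gamma=q^{-1}\mathbb Z^d/\mathbb Z^d .
\]
The hypothesis on $s$ is used only through
\begin{align}\label{subcritical}
q^d\log q=o(n)\quad\text{as }n\to\infty .
\end{align}

\textbf{Step 1.} (A net of measures). For an integer $M$, let $\mathcal N$ be the set of measures in $\M_{\Lambda''}$ whose atoms have masses in $M^{-1}\mathbb Z$. Move the atoms of a measure in $\M_{\Lambda'}$ to a sufficiently fine grid, and then round their masses. By Lemma \ref{lem:calculus}(2), we can choose $M=M(n)$ such that
\begin{align}\label{rounding}
\sup_{\M_{\Lambda'}}|F|\le\sup_{\mathcal N}|F|+e^{-n}\|F\|_{s,R,\Lambda}\qquad\text{for all }F .
\end{align}
The counts below do not depend on $M$.

Put $\eta=(\Lambda-\Lambda'')/(dq)$. Among the elements of $\mathcal N$ supported by $\Gamma$, choose a maximal set $\mathcal N_0$ that is $\eta$-separated in total variation. Comparing volumes in $\R^\Gamma$ and using \eqref{subcritical}, we get
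\[
|\mathcal N_0|\le(1+2\Lambda/\eta)^{q^d}=e^{o(n)}.
\]
We claim that for each $\nu\in\mathcal N$ there are $\nu_0\in\mathcal N_0$, a $\Lambda$-admissible $w$ with entries $\pm1/M$, and points $x,x^0$ such that
\begin{align}\label{lift}
\nu=\sum_iw_i\delta_{x_i},\qquad \nu_0=\sum_iw_i\delta_{x^0_i},\qquad x^0_i\in q^{-1}\mathbb Z^d,\qquad |x-x^0|_\infty\le\sqrt d/q .
\end{align}
Split $\nu$ into at most $M\Lambda''$ particles of weights $\pm1/M$, and move each to a nearest grid point. This gives $\bar\nu\in\mathcal N$ supported by $\Gamma$. Choose $\nu_0\in\mathcal N_0$ within distance $\eta$ of $\bar\nu$. Then $\nu_0-\bar\nu$ is a sum of at most $M\eta/2$ terms $(\delta_y-\delta_z)/M$. Joining $z$ to $y$ along the grid, we write it as a sum of at most $dqM\eta/2$ such terms in which $y$ and $z$ are neighbors. For each of these, add two particles of weights $\pm1/M$ at $z$, which leaves $\nu$ unchanged, and let the positive one move to $y$. The added particles have total absolute weight at most $dq\eta=\Lambda-\Lambda''$. This proves \eqref{lift}.

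\textbf{Step 2.} (Counting Taylor coefficients). In the situation of \eqref{lift}, each partial derivative of $F_w$ at $x^0$ of order less than $n$ has the form
\begin{align}\label{functional}
\partial^{\beta_1}_{y_1}\cdots\partial^{\beta_k}_{y_k}F\Big(\nu_0+\frac1M\sum_{l=1}^k\epsilon_l(\delta_{z_l+y_l}-\delta_{z_l})\Big)\Big|_{y=0},
\end{align}
with $k\ge0$, $\epsilon_l=\pm1$, $z_l\in\Gamma$, $\beta_l\in\mathbb N_0^d\setminus\{0\}$ and $\sum_l|\beta_l|<n$. As a functional of $F$, it depends only on $\nu_0$ and on the multiset of triples $(\epsilon_l,z_l,\beta_l)$. For any $\zeta>0$, giving each multiset the weight $\exp(\zeta n-\zeta\sum_l|\beta_l|)\ge1$ bounds their number by
\[
e^{\zeta n}\prod_{\beta\ne0}\big(1-e^{-\zeta|\beta|}\big)^{-2q^d}=\exp\big(\zeta n+C_\zeta q^d\big).
\]
By \eqref{subcritical}, the total number $N_n$ of functionals \eqref{functional} that occur is $e^{o(n)}$.

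Let $K_n\subset\G^s_{R,\Lambda}$ be their common kernel, and let $F\in K_n$ have norm at most one. Taylor's formula and \eqref{lift} give, for $\nu\in\mathcal N$,
\[
|F(\nu)|\le R^n(n!)^{s-1}(\sqrt d/q)^n\le e^{-n}.
\]
By \eqref{rounding}, $|F|\le2e^{-n}$ on $\M_{\Lambda'}$. Now let $w$ be $\Lambda'$-admissible, $|y|_\infty\le1$ and $\phi(r)=F_w(x+ry)$. The Landau-Kolmogorov inequality yields
\[
\|\phi^{(k)}\|_\infty\le2\,(2e^{-n})^{1/2}R^k((2k)!)^{s/2}\le3e^{-n/2}(2^sR)^k(k!)^s .
\]
By polarization,
\begin{align}\label{gelfand}
\|F\|_{s,R',\Lambda'}\le3e^{-n/2}\|F\|_{s,R,\Lambda}\qquad\text{for all }F\in K_n .
\end{align}

\textbf{Step 3.} (The expansion). Lift an Auerbach basis of $\G^s_{R,\Lambda}/K_n$ to vectors of norm at most two. This gives a projection $\Pi_n$ with kernel $K_n$, rank at most $N_n$ and norm at most $2N_n$. Let $\iota:\G^s_{R,\Lambda}\to\G^s_{R',\Lambda'}$ be the restriction map. By \eqref{gelfand},
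\[
\|\iota-\iota\Pi_n\|\le3e^{-n/2}(1+2N_n).
\]
Thus $\iota=\sum_{n\ge1}T_n$, where $T_n=\iota(\Pi_n-\Pi_{n-1})$ and $\Pi_0=0$. The operator $T_n$ has rank $e^{o(n)}$ and norm at most $e^{-n/2+o(n)}$. Using an Auerbach basis of its range, write it as a sum of $e^{o(n)}$ operators $F\mapsto\lambda_j(F)e_j$, with $\|e_j\|=1$ and $\|\lambda_j\|\le\|T_n\|$. These $\lambda_j$ vanish on the common kernel of $\Pi_n$ and $\Pi_{n-1}$, so they are finite combinations of the functionals \eqref{functional}. Summing over $n$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:exist}
Let $1\le s<1+1/d$, and let ($\mathcal M_{\varepsilon_0}$) hold with $\varepsilon_0$ from Theorem \ref{thm:regular}. Then the value function has a version that is a classical solution of \eqref{SHJB}. Moreover, for some $R'\ge1$ and $\Lambda'>1$, the norm $\|v(t,\cdot)\|_{s,R',\Lambda'}$ is bounded, and
\[
\E\int_0^T\Big(\|\Game_tv(t,\cdot)\|^2_{s,R',\Lambda'}+\|\Game_wv(t,\cdot)\|^2_{s,R',\Lambda'}\Big)dt<\infty .
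\]
\end{theorem}

\begin{proof}
\textbf{Step 1.} As in \cite{CDLL}, we pass to the state $X_r-\sigma^0W^0_r$. Let $V$ be the value function with $\sigma^0$ replaced by $0$, and with the costs $\tilde h_t=h_t\circ\Sh_{\sigma^0W^0_t}$ and $\tilde g=g\circ\Sh_{\sigma^0W^0_T}$. Translations preserve the Gevrey norms, so Theorem \ref{thm:regular} applies to $V$. Part (2) of that theorem gives $v(t,\mu)=V(t,\Sh_{-\sigma^0W^0_t}\mu)$.

Let $H$ be the field in \eqref{bsde} associated with $V$. By Lemma \ref{lem:calculus}(1) and the Leibniz rule, $H\in\G^s_{R_2,\Lambda_2}(\mathcal L^\infty)$ and $\tilde g\in\G^s_{R_2,\Lambda_2}(L^\infty(\mathcal F^0_T))$ for some $R_2\ge1$ and $\Lambda_2>1$. Theorem \ref{thm:expansion} gives
\[
\tilde g=\sum_jg^je_j,\qquad H=\sum_jH^je_j,\qquad \sum_j\big(\|g^j\|_{L^\infty}+\|H^j\|_{\mathcal L^\infty}\big)<\infty .
\]
By the scalar martingale representation theorem, there are pairs $(Y^j,Z^j)$ with
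\[
Y^j_t=g^j+\int_t^TH^j_rdr-\int_t^TZ^j_r\cdot dW^0_r,\qquad \sum_j\big(\|Y^j\|_{\mathcal S^\infty}+\|Z^j\|_{\mathcal L^2}\big)<\infty .
\]
By \eqref{bsde}, $V(t,\cdot)=\sum_jY^j_te_j$. Hence $v(t,\cdot)=\sum_jY^j_te^t_j$, where $e^t_j=e_j\circ\Sh_{-\sigma^0W^0_t}$.

\textbf{Step 2.} Let $\nabla$ denote differentiation along translations, so that
\[
\nabla F(\mu)=\mu(\partial_\mu F),\qquad \nabla^2F(\mu)=\mu(\partial_x\partial_\mu F)+\mu\otimes\mu(\partial^2_\mu F).
\]
Apply the finite dimensional It\^o formula to each product $Y^j_te^t_j(\mu)$ and sum over $j$. We obtain \eqref{ito} with
\begin{align*}
\Game_wv&=\sum_jZ^j_te^t_j-\sigma^{0;\intercal}\nabla v,\\
-\Game_tv&=\sum_jH^j_te^t_j-\tfrac12\tr\{\sigma^0\sigma^{0;\intercal}\nabla^2v\}+\sum_jZ^j_t\cdot\sigma^{0;\intercal}\nabla e^t_j\\
&=h_t+\mathsf Lv-\tfrac12\mu(|\partial_\mu v|^2)+\tfrac12\tr\{\sigma^0\sigma^{0;\intercal}\nabla^2v\}+\tr\{\sigma^{0;\intercal}\nabla\Game_wv\}.
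\end{align*}
Since $|\partial_\mu v|\le1$, this is \eqref{SHJB}. The functions $e^t_j$, $\nabla e^t_j$ and $\nabla^2e^t_j$ are uniformly bounded in one space $\G^s_{R',\Lambda'}$. The summability in Step 1 therefore gives the stated bounds. Together with Lemma \ref{lem:calculus}(2), it also gives the regularity required in Definition \ref{def:classical}.
\end{proof}

\subsection{Failure from the Threshold on}

\subsubsection{A family of polynomials}
\begin{lemma}\label{lem:family}
Let $U\subset\PP$ be open and nonempty, and let $\kappa\ge1$ and $\Lambda>1$. Suppose that $s>1+1/d$ and $R\ge1$, or that $s=1+1/d$ and $R\ge R_0(d,U,\kappa,\Lambda)$. Then, for arbitrarily small $\gamma>0$, there are $N\ge\gamma^{-\kappa}$ measures $\mu_i\in U$ and translation invariant functions $P_i\in\G^s_{R,\Lambda}$ such that
\[
P_i(\mu_i)=\gamma\quad(1\le i\le N),\qquad \Big\|\sum_{i=1}^Nc_iP_i\Big\|_{s,R,\Lambda}\le\max_i|c_i|\quad(c\in\R^N).
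\]
\end{lemma}

\begin{proof}
Fix $\mu_0\in U$, and $\eta\in(0,1)$ such that $(1-\eta)\mu_0+\eta\mu'\in U$ for every probability measure $\mu'$ on $[0,1]^d$. Put $\gamma_0=3^{-d-1}e^{-s}\eta/\Lambda$, fix an integer $\ell$ with $\ell^d\ge\gamma_0^{-\kappa}$, and set $R_0=2\pi\sqrt d\,\ell$. For a large integer $p$, let
\[
n=p^d,\qquad q=\ell p,\qquad \Gamma=\{0,\tfrac1q,\dots,\tfrac{q-1}q\}^d,\qquad \varphi(x)=\prod_{l=1}^d\Big(\frac{\sin\pi qx_l}{q\sin\pi x_l}\Big)^2 .
\]
The Fej\'er kernel $\varphi$ is a nonnegative trigonometric polynomial of degree $q-1$ in each variable. It satisfies $\sum_{z\in\Gamma}\varphi(\cdot-z)=1$, and $\varphi(x)\ge(2/\pi)^{2d}\ge3^{-d}$ when $\max_l|x_l|\le1/(2q)$. For each subset $S\subset\Gamma$ with $n$ elements, define
\[
\mu_S=(1-\eta)\mu_0+\frac\eta n\sum_{z\in S}\delta_z\in U,\qquad \tilde P_S(\nu)=n!\int_{\mathbb T^d}\prod_{z\in S}\nu\big(\varphi(\cdot-z-y)\big)\,dy .
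\]
The functions $\tilde P_S$ are translation invariant. Their number is $N=\binom{q^d}{n}\ge\ell^{dn}\ge\gamma_0^{-\kappa n}$. Restricting the integral to $\max_l|y_l|\le1/(2q)$, and using $n!\ge(n/e)^n$ and $q^d=\ell^dn$, we find for large $p$ that
\begin{align}\label{height}
\tilde P_S(\mu_S)\ge n!\,q^{-d}(3^{-d}\eta/n)^n\ge(3^{-d-1}\eta)^n .
\end{align}

Let $F=\sum_Sc_S\tilde P_S$ with $|c_S|\le1$. For $\nu\in\M_\Lambda$,
\[
|F(\nu)|\le\int_{\mathbb T^d}\Big(\sum_{z\in\Gamma}|\nu|\big(\varphi(\cdot-z-y)\big)\Big)^ndy\le\Lambda^n .
\]
Each $F_w$ is a linear combination of functions $\exp(2\pi\mathrm i\sum_jk_j\cdot x_j)$ with $\sum_j|k_j|\le\sqrt d\,qn$. Along a direction $y$ with $|y|_\infty\le1$, its frequencies are therefore at most $2\pi\sqrt d\,qn=R_0n^{1+1/d}$. In both cases of the lemma, this is at most $Rn^s$ for large $p$. Bernstein's inequality, applied $k$ times, gives $\|D^kF_w\|\le\Lambda^n(Rn^s)^k$. Hence
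\[
\|F\|_{s,R,\Lambda}\le\Lambda^n\sup_k\big(n^k/k!\big)^s\le(e^s\Lambda)^n .
\]
Take $\gamma=\gamma_0^n$ and $P_S=\gamma\tilde P_S/\tilde P_S(\mu_S)$. By \eqref{height}, the normalizing factors are at most $(e^s\Lambda)^{-n}$, which proves the lemma.
\end{proof}

\subsubsection{A perturbation of the running cost}
Fix $\theta\in(0,1)$. Let $\mathbb X$ be the space of bounded maps $h:[0,T]\times\Omega^0\to\G^s_{R,\Lambda}$ such that
\[
\|h_t(\omega)-h_{t'}(\omega')\|_{s,R,\Lambda}\le C\Big(|t-t'|+\sup_{r\le t\vee t'}|\omega_r-\omega'_r|^\theta\Big).
\]
It is a Banach space, normed by the larger of the supremum and the best constant $C$. Its elements are predictable, and adding one of them to $f$ preserves ($\mathcal A$1). Let $\mathbb X_0$ be the closed subspace of maps with translation invariant values. We write $v^h$ for the value function with running cost $f+h$. Clearly,
\begin{align}\label{lip}
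|v^h(t,\mu)-v^{h'}(t,\mu)|\le T\|h-h'\|_{\mathbb X}.
\end{align}

\begin{assumption}[$\mathcal T$]
The set $U\subset\PP$ is open and nonempty. Either $s>1+1/d$, or $s=1+1/d$ and $R\ge R_0(d,U,\kappa,\Lambda)$, where $\kappa:=24/(1-\theta)$.
\end{assumption}

A \emph{tagged partition} in $I\times U$ is a deterministic list $\pi=(t_0<\dots<t_N;\mu_1,\dots,\mu_N)$ with $t_i\in I$ and $\mu_i\in U$. For a random field $u$, put
\[
\Delta_iu=u(t_i,\mu_i)-u(t_{i-1},\mu_i),\qquad Q_\pi(u)=\sum_{i=1}^N|\Delta_iu|^2 .
\]

Assume ($\mathcal T$) and fix an integer $L\ge2$. Take $\gamma,N,\mu_i,P_i$ from Lemma \ref{lem:family}, with $\gamma$ so small that $\delta:=T/\lceil\gamma^{-4}\rceil\le1$. Given a window $[t_0,t_0+\delta]\subset[0,T]$, set
\[
\tau=\frac{(1-1/L)\delta}{N},\qquad t_i=t_0+i\tau,\qquad \chi_i=\sin\frac{B_{t_i}-B_{t_{i-1}}}{\sqrt\tau},
\]
where $B$ is the first component of $W^0$. Let $\vartheta(t)$ be the distance from $t$ to $\R\setminus[t_N,t_0+\delta]$, and define
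\begin{align}\label{gadget}
\hat h_t=\vartheta(t)\,\tau^{\theta/2}\sum_{i=1}^N\chi_iP_i .
\end{align}
The coefficients $\chi_i$ are revealed during $[t_0,t_N]$, and the cost is charged during the rest of the window. We have $\tau^{\theta/2}|\chi_i(\omega)-\chi_i(\omega')|\le2\sup_{r\le t_N}|\omega_r-\omega'_r|^\theta$. By Lemma \ref{lem:family}, it follows that $\hat h\in\mathbb X_0$ and $\|\hat h\|_{\mathbb X}\le2$. The same bound holds for any sum of such maps over non-overlapping windows, with coefficients in $[-1,1]$.

\begin{lemma}\label{lem:window}
Let ($\mathcal A$1) and ($\mathcal T$) hold, and put $c=\delta^2\gamma\,\tau^{(\theta-1)/2}/(4L^2)$. For all $h\in\mathbb X$, $\eta\in\R$ and $1\le i\le N$,
\begin{align}\label{increment}
\Delta_i\big(v^{h+\eta\hat h}-v^h\big)=\eta\,c\sqrt\tau\,\big(\chi_i+O(\gamma)\big),
\end{align}
uniformly in $h$, $\eta$, $i$ and the window. For fixed $L$, we have $c\sqrt\delta\to\infty$ as $\gamma\to0$.
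\end{lemma}

\begin{proof}
Start the state at a time $t\in[t_0,t_N]$ with law $\mu_i$, under any control. Since the coefficients are bounded, $\E_t\|\rho_r-\mu_i\|_*\le\E_t|X_r-\xi|\le C\sqrt\delta$ for $r\in[t,t_0+\delta]$. By Lemmas \ref{lem:family} and \ref{lem:calculus}(2), the function $\sum_j\chi_jP_j$ is Lipschitz, with a constant independent of $\omega^0$ and $\gamma$. As $\int\vartheta\,dt=\delta^2/(4L^2)$, we obtain
\[
\E_t\int_t^T\eta\hat h_r(\rho_r)dr=\eta\,\frac{\delta^2\tau^{\theta/2}}{4L^2}\Big(\sum_j\E_t[\chi_j]P_j(\mu_i)+O(\sqrt\delta)\Big).
\]
The main term does not depend on the control. Hence $(v^{h+\eta\hat h}-v^h)(t,\mu_i)$ satisfies the same formula. Now $\E_{t_i}\chi_j-\E_{t_{i-1}}\chi_j=\chi_i1_{\{j=i\}}$, $P_i(\mu_i)=\gamma$ and $\sqrt\delta=O(\gamma^2)$, which proves \eqref{increment}.

Finally, $\tau\le1/N\le\gamma^\kappa$ gives $\tau^{(\theta-1)/2}\ge\gamma^{-12}$. Since $\delta\ge T\gamma^4/2$, the quantity $c\sqrt\delta$ is at least a positive multiple of $\gamma^{10+1-12}=\gamma^{-1}$.
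\end{proof}

\subsubsection{General coefficients}
\begin{theorem}\label{thm:general}
Let ($\mathcal A$1) and ($\mathcal T$) hold. For every $h$ in a dense $G_\delta$ subset of $\mathbb X$, and every interval $I=[t_-,t_+]\subset[0,T]$ with $t_-<t_+$, the following hold.
\begin{enumerate}[(1)]
\item There are tagged partitions $\pi_L$ in $I\times U$ such that $Q_{\pi_L}(v^h)\to\infty$ in probability.
\item If $v^h(\cdot,\mu)$ has a representation \eqref{ito} on $I$ for each $\mu\in U$, then there is a countable set $\mathcal D\subset U$ such that
\[
\int_I\sup_{\mu\in\mathcal D}\big(|\Game_tv^h(t,\mu)|+|\Game_wv^h(t,\mu)|^2\big)dt=\infty\qquad\mathbb P^0\text{-a.s.}
\]
\end{enumerate}
In particular, $v^h$ belongs neither to $\mathcal K^{1,2}(\PP)$ nor to the regularity class of Definition \ref{def:classical}. If $s>1+1/d$, one dense $G_\delta$ set serves for all $U$.
\end{theorem}

\begin{proof}
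\textbf{Step 1.} For $L\ge2$, let $\mathcal O(I,L)$ be the set of $h\in\mathbb X$ such that $\mathbb P^0(Q_\pi(v^h)\le L)<2/L$ for some tagged partition $\pi$ in $I\times U$. By \eqref{lip}, this set is open.

To see that it is dense, fix $h\in\mathbb X$ and $\eta>0$. For small $\gamma$, place a window inside $I$. Let $\pi$ be the corresponding tagged partition, and put $h^j=h+(j\eta/L)\hat h$ for $1\le j\le L$. For $j\ne j'$, Lemma \ref{lem:window} gives
\[
Q_\pi\big(v^{h^j}-v^{h^{j'}}\big)^{1/2}\ge\frac\eta L\,c\sqrt{N\tau}\,\Big[\Big(\frac1N\sum_i\chi_i^2\Big)^{1/2}-C\gamma\Big].
\]
We have $N\tau\ge\delta/2$, and the $\chi_i$ are independent with a fixed nondegenerate law. So the right side tends to infinity in probability as $\gamma\to0$. Since $Q_\pi^{1/2}$ is a seminorm, with probability $1-o(1)$ at most one index $j$ satisfies $Q_\pi(v^{h^j})\le L$. Therefore
\[
\sum_{j=1}^L\mathbb P^0\big(Q_\pi(v^{h^j})\le L\big)\le1+o(1).
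\]
For small $\gamma$, some $h^j$ belongs to $\mathcal O(I,L)$, and $\|h^j-h\|_{\mathbb X}\le2\eta$.

Intersect the sets $\mathcal O(I,L)$ over all $L$ and all intervals with rational endpoints. Baire's theorem gives (1). If $s>1+1/d$, we also intersect over a countable base of open sets $U$.

\textbf{Step 2.} Let $\mathcal D$ be the set of all tags of the partitions $\pi_L$, and let $\Theta_t$ be the supremum in (2). For $n\ge1$, stop the integrals in \eqref{ito} when $\int_{t_-}^t\Theta_rdr$ first reaches $n$. In each $\pi_L$, the absolute values of the stopped drift increments have sum at most $n$. By the It\^o isometry, the second moments of the stopped martingale increments also have sum at most $n$. Hence
\[
\E\big[Q_{\pi_L}(v^h)\,1_{\{\int_I\Theta_tdt<n\}}\big]\le2n^2+2n\qquad\text{for all }L .
\]
By (1), the event $\{\int_I\Theta_tdt<n\}$ is null. This proves (2).
\end{proof}

\subsubsection{Unboundedness of the martingale integrand}
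We return to \eqref{model} with $g=0$, and now write $v^h$ for the value function with running cost $\frac12|a|^2+h$. Let $\mathbb U=\{h\in\mathbb X_0:\|h\|_{\mathbb X}<\varepsilon_0\}$. For $h\in\mathbb U$, translation invariance shows that $v^h$ does not depend on $\sigma^0$, so Theorem \ref{thm:regular} applies. Thus $v^h(t,\cdot)$ has Gevrey order $s$, uniformly in $(t,\omega^0)$. By \eqref{bsde}, the representation \eqref{ito} holds for each $\mu$, with
\begin{align}\label{drift}
|\Game_tv^h(t,\mu)|\le C\qquad\text{uniformly in }h\in\mathbb U\text{ and }\mu\in\PP .
\end{align}

\begin{theorem}\label{thm:unbounded}
Consider \eqref{model} with $g=0$ and arbitrary constant $\sigma,\sigma^0$, and let ($\mathcal T$) hold. For every $h$ in a dense $G_\delta$ subset of $\mathbb U$, there is a countable set $\mathcal D\subset U$ such that
\[
\sup_{\mu\in\mathcal D}|\Game_wv^h(t,\mu)|=\infty\qquad dt\otimes\mathbb P^0\text{-a.e.}
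\]
If $s>1+1/d$, one dense $G_\delta$ set serves for all $U$. In that case every version of $\Game_wv^h(t,\cdot)$ is, for almost every $(t,\omega^0)$, unbounded on every ball of $\PP$.
\end{theorem}

\begin{proof}
Let $\mathbb Q=T^{-1}dt\otimes\mathbb P^0$. For $L\ge2$, let $\mathcal O_L$ be the set of $h\in\mathbb U$ such that
\[
\mathbb Q\Big(\max_{\mu\in\mathcal D_L}|\Game_wv^h(\cdot,\mu)|\le L\Big)<3/L\qquad\text{for some finite set }\mathcal D_L\subset U .
\]
It suffices to show that each $\mathcal O_L$ is open and dense in $\mathbb U$. For $h\in\bigcap_L\mathcal O_L$, we can then take $\mathcal D=\bigcup_L\mathcal D_L$. The last assertions follow by using a countable base of open sets, because two versions agree on a countable set of measures outside one null set.

\textbf{Step 1.} (Openness). Apply It\^o's formula to $|v^h-v^{h'}|^2(t,\mu)$. By \eqref{lip} and \eqref{drift},
\[
\E\int_0^T|\Game_wv^h-\Game_wv^{h'}|^2(t,\mu)\,dt\le C\|h-h'\|_{\mathbb X}.
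\]
Hence $\mathcal O_L$ is open.

\textbf{Step 2.} (One window). Fix $\eta>0$. Consider a window, and a cost $\bar h$ such that $h^j=\bar h+(j\eta/L)\hat h\in\mathbb U$ for $1\le j\le L$. For $r\in(t_{i-1},t_i]$, define
\[
\psi^j_r=\Game_wv^{h^j}(r,\mu_i),\qquad \zeta_r=e^{-(t_i-r)/(2\tau)}\cos\Big(\frac{B_r-B_{t_{i-1}}}{\sqrt\tau}\Big)(1,0,\dots,0).
\]
It\^o's formula gives $\sqrt\tau\chi_i=\int_{t_{i-1}}^{t_i}\zeta_r\cdot dW^0_r$. By \eqref{increment} and \eqref{drift},
\[
\int_{t_{i-1}}^{t_i}\Big(\psi^j_r-\psi^{j'}_r-\frac{(j-j')\eta}{L}\,c\,\zeta_r\Big)\cdot dW^0_r=O\big(c\sqrt\tau\,\gamma+\tau\big).
\]
Let $\mathbb Q'$ be the normalized restriction of $\mathbb Q$ to $(t_0,t_N]\times\Omega^0$. The It\^o isometry yields
\[
\Big\|\frac{\psi^j-\psi^{j'}}{c}-\frac{(j-j')\eta}{L}\,\zeta\Big\|_{L^2(\mathbb Q')}\le C\big(\gamma+\sqrt\tau/c\big).
\]
As $\gamma\to0$, we have $c\to\infty$, and the right side tends to zero. The law of $|\zeta|$ under $\mathbb Q'$ does not depend on $\gamma$ or on the window, and it has no atom at zero. So, outside a set of $\mathbb Q'$-measure $o(1)$, we have $|\psi^j-\psi^{j'}|>2L$ for all $j\ne j'$. There, at most one index satisfies $|\psi^j|\le L$. Consequently, for $\gamma$ small enough, independently of $\bar h$ and of the window,
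\begin{align}\label{good}
\mathbb Q'(|\psi^j|\le L)<2/L\qquad\text{for some }j\in\{1,\dots,L\}.
\end{align}

\textbf{Step 3.} (Density). Let $h\in\mathbb U$, and let $\eta>0$ satisfy $\|h\|_{\mathbb X}+2\eta<\varepsilon_0$. Choose $\gamma$ as in Step 2, and divide $[0,T]$ into $T/\delta$ windows. Treat the windows from the last to the first. At each one, add to the current cost a multiple $(j\eta/L)\hat h$ for which \eqref{good} holds. By the observation after \eqref{gadget}, all the costs involved lie within $2\eta$ of $h$, and so belong to $\mathbb U$.

A cost supported in an earlier window does not change the value function in a later one. Thus \eqref{good} holds in every window for the final cost. The intervals $(t_N,t_0+\delta]$ make up a fraction $1/L$ of $[0,T]$. The final cost therefore belongs to $\mathcal O_L$, with $\mathcal D_L=\{\mu_1,\dots,\mu_N\}$. Since $\eta$ can be arbitrarily small, $\mathcal O_L$ is dense.
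\end{proof}

Theorem \ref{thm:exist}, together with Theorem \ref{thm:unbounded} for $U=\PP$, gives the threshold.

\begin{corollary}
Fix $d$, $T$, $\sigma$, $\sigma^0$ and $s\ge1$. The following statement holds if and only if $s<1+1/d$: for all $R\ge1$ and $\Lambda>1$, there is $\varepsilon>0$ such that, for all costs satisfying ($\mathcal M_\varepsilon$), the value function has a version that is a classical solution of \eqref{SHJB}.
\end{corollary}

\begin{remark}
The negative results concern pathwise regularity in $\mu$, as required in \cite{CQB,dRP,FTT}. They do not exclude a weaker notion of solution, in which $\mu\mapsto\Game_wv(\cdot,\mu)$ is differentiated as a map into $\mathcal L^2$. The positive result is proved only for the model \eqref{model} with small periodic costs. We do not know whether it extends to state dependent common noise.
\end{remark}

\appendix
\section{Appendix}

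\subsection{Classical Facts}\label{app:facts}
We have used the following standard results.
\begin{enumerate}[(1)]
\item (Bernstein). If $\phi(r)=\sum_lc_le^{\mathrm ia_lr}$ is a finite sum with real $a_l$ and $|a_l|\le a$, then $\|\phi'\|_\infty\le a\|\phi\|_\infty$ on $\R$.
\item (Landau-Kolmogorov). If $\phi:\R\to\R$ is smooth and bounded, with bounded derivatives, then $\|\phi^{(k)}\|_\infty\le2\|\phi\|_\infty^{1/2}\|\phi^{(2k)}\|_\infty^{1/2}$.
\item (Polarization). The norm of a symmetric $k$-linear map is at most $k^k/k!\le e^k$ times its supremum over $(y,\dots,y)$ with $\|y\|\le1$.
\item (Auerbach). Every finite dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
\item (Lifting). On a complete probability space, one can select a representative of each class in $L^\infty$ in a linear way, so that its supremum norm equals the $L^\infty$ norm of the class.
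\end{enumerate}

\subsection{Calculus in the Gevrey Spaces}\label{app:calculus}
\begin{proof}[Proof of Lemma \ref{lem:calculus}]
(1) Fix $\nu\in\M_{\Lambda'}$ and $z\in\R^d$. For $|p|\le c$, put
\[
a(p)=\nabla_yF(\nu+p\delta_y-p\delta_z)|_{y=z}.
\]
This function is bounded. If $|p|+|p'|\le c$, apply the chain rule on the diagonal to
\[
(y,y')\mapsto F\big(\nu+p(\delta_y-\delta_z)+p'(\delta_{y'}-\delta_z)\big).
\]
It gives $a(p+p')=a(p)+a(p')$. Hence $a$ is linear, and $a(p)=p\,\partial_\mu F(\nu)(z)$. In particular, the definition of $\partial_\mu F$ does not depend on $\Lambda'$.

To compute $\nabla_{x_i}F_w$, split the $i$-th particle into equal parts of absolute weight at most $c$, and apply the chain rule again. This gives the formula in (1). Moreover, $c\,\partial_\mu F(\sum_jw_j\delta_{x_j})(z)$ is a first order partial derivative of $F_{(w,c,-c)}$ at $(x,z,z)$. Its $k$-th derivative is therefore bounded by $CR^{k+1}((k+1)!)^s\le CR(2^sR)^k(k!)^s$.

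(2) Fix $\Lambda''\in(\Lambda',\Lambda)$ and $\nu,\nu'\in\M_{\Lambda'}$. By Kantorovich duality, we can write
\[
\nu'-\nu=\sum_ip_i(\delta_{y_i}-\delta_{z_i}),\qquad p_i\ge0,\qquad \sum_ip_i|y_i-z_i|=\|\nu'-\nu\|_* .
\]
After cutting the segment from $\nu$ to $\nu'$ into equal pieces, we may assume that $2\sum_ip_i\le\Lambda''-\Lambda'$. Add to $\nu$ particles of weights $\pm p_i$ at $z_i$, and move the positive ones to $y_i$ along straight lines. Part (1), applied with $\Lambda''$, gives $\|F(\nu')-F(\nu)\|\le C\|\nu'-\nu\|_*$.

By (1), the function $\partial_\mu F(\cdot)(z)$ and each of its $z$-derivatives are bounded, uniformly in $z$, in a Gevrey space over $\M_{\Lambda''}$. The same argument therefore applies to them. For simple random variables $X,Y$, part (1) gives
\[
F(\Law(X+Y))-F(\Law(X))=\int_0^1\E\big[\partial_\mu F(\Law(X+rY))(X+rY)\cdot Y\big]dr .
\]
This extends to $X,Y\in L^2$ by Lipschitz continuity, and it identifies $\partial_\mu F$ with the Lions derivative. Iterating the argument, with an arbitrarily small loss in $\Lambda$ each time, gives the higher derivatives.

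(3) By periodicity, we may assume that the $X^i$ are bounded. If they are constant on the cells of a finite partition with probabilities $p_l$, then $\sum_iw_i\Law(X^i)$ is a combination of Dirac masses with the $\Lambda'$-admissible weights $w_ip_l$. So the derivative bounds of all orders hold on the subspace of simple random variables, by Definition \ref{def:gevrey} and part (1). This subspace is dense in $(L^\infty)^N$, and each derivative is Lipschitz on it. The maps and their derivatives therefore extend with the same bounds.
\end{proof}

\subsection{A Gevrey Implicit Function Lemma}
Implicit function theorems in Gevrey classes are due to Komatsu \cite{Komatsu} and, in Banach spaces, to Yamanaka \cite{Yamanaka}. We include the usual majorant argument because we need constants that do not depend on the spaces.

\begin{lemma}\label{lem:implicit}
Let $\mathbb Y,\mathbb B,E$ be Banach spaces, and give $\mathbb Y\times\mathbb B$ the maximum norm. Let $\Phi:\mathbb Y\times\mathbb B\to\mathbb B$ and $\Psi:\mathbb Y\times\mathbb B\to E$ be smooth. Suppose that their $k$-th derivatives are bounded by $\epsilon\bar R^k(k!)^s$ for all $k\ge0$, where $s\ge1$ and $\epsilon\le1/(8\bar R)$. Then the equation $\alpha=\Phi(x,\alpha)$ has a unique solution $\alpha(x)$, and the $k$-th derivative of $x\mapsto\Psi(x,\alpha(x))$ is bounded by $\epsilon(4e\bar R)^k(k!)^s$.
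\end{lemma}

\begin{proof}
The map $\Phi(x,\cdot)$ is a contraction, uniformly in $x$, so $\alpha(x)$ exists, is unique and is smooth. Fix $x$, and $y$ with $\|y\|\le1$. Put $z(r)=(x+ry,\alpha(x+ry))$ and $a_n=\|z^{(n)}(0)\|/(n!)^s$.

For positive integers $n_1,\dots,n_k$ with sum $n$, we have $k!\,n_1!\cdots n_k!\le n!$. Fa\`a di Bruno's formula therefore gives, for $\Xi=\Phi$ or $\Xi=\Psi$, and $n\ge1$,
\begin{align}\label{faa}
\frac{\|(\Xi\circ z)^{(n)}(0)\|}{(n!)^s}\le\epsilon\sum_{k\ge1}\bar R^k\sum_{n_1+\dots+n_k=n}a_{n_1}\cdots a_{n_k}.
\end{align}
Taking $\Xi=\Phi$, we see that the polynomial $S(\lambda)=\sum_{n=1}^Na_n\lambda^n$ satisfies
\[
S(\lambda)\le\lambda+\epsilon\sum_{k\ge1}\big(\bar RS(\lambda)\big)^k,\qquad\lambda\ge0 .
\]
Hence $S$ cannot take the value $1/(2\bar R)$ on $[0,1/(4\bar R)]$. Since $S(0)=0$ and $N$ is arbitrary, it follows that $\sum_{n\ge1}a_n(4\bar R)^{-n}\le1/(2\bar R)$. Now \eqref{faa} with $\Xi=\Psi$ gives $\|(\Psi\circ z)^{(n)}(0)\|\le\epsilon(4\bar R)^n(n!)^s$, and polarization completes the proof.
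\end{proof}

\end{document}
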